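# Random Polyhedral Outer Approximations of Near-Quadratic Size with Application to Dependency Parsing

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear programs for non-projective dependency parsing on $n$ words come in two sizes: quadratic ones, which are loose, and cubic ones, which describe the parse trees exactly. We construct a random outer polytope, drawn without looking at the scores, that can replace the exact one under noise or a margin.

For any fixed arc scores in $[-1,1]$, perturbed by Gaussian noise of standard deviation $\sigma\le1$, an LP of size $\tilde O(n^2/\sigma^2)$ returns exactly the best tree with high probability. The same holds for undirected spanning trees.

Without noise, we obtain learning guarantees for arc-factored models with bounded scores. At size $\tilde O(n^2)$, large margin separability implies algorithmic separability with high probability. At size $\tilde O(n^2/\epsilon^2)$, relaxed training costs only a factor $1+O(\epsilon)$ in the risk bound. For models with non-local features and Lipschitz scores, both guarantees hold relative to the cubic relaxation. In contrast, formulations that treat the words symmetrically need $\binom n3$ inequalities to preserve separability.

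## 1. Introduction

A structured predictor is often trained and run with an LP relaxation in place of exact inference. What is lost depends on the outer polytope. Kulesza and Pereira (2007) showed that separable data may fail to be *algorithmically separable*: possibly no weight vector makes the relaxed predictor correct. Finley and Joachims (2008) and Meshi et al. (2016) gave reasons why relaxed training often works nevertheless.

Martins et al. (2009a) compared relaxed with exact max-margin learning through a constant $L$, which bounds the distance from a spurious point of the relaxation to a valid output. Their separability condition needs weights of norm less than about $1/L$. Their risk bound has an additive term proportional to $L$, which vanishes only if almost all training steps use exact inference. They asked for polyhedral characterizations that give tighter bounds, and for conditions under which the approximation gap decreases with the sample size.

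Their application, dependency parsing, shows the difficulty. The single-commodity flow formulation that they use has size $O(n^2)$, but its constant $L$ is of order $n$. Exact formulations have size $O(n^3)$ (Martin, 1991; Magnanti & Wolsey, 1994; Martins et al., 2009b). This is nearly optimal, since the parse polytope projects onto the spanning tree polytope, whose formulations need $\Omega(n^3/\log^7n)$ inequalities (Pokutta & Pelleriti, 2026).

A learner, however, needs its relaxation to be accurate only on the instances that it meets. We show that this saves almost a factor of $n$, with no knowledge of the data distribution. Our contributions are:

- We construct a random outer polytope of size $\tilde O(n^2/\epsilon^2)$. For each fixed concave 1-Lipschitz objective and each fixed tree, with high probability no point beats the optimum over the exact polytope by more than $\epsilon$ times its distance from that tree (Theorem 5).
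- We show that the construction is *exact* with high probability for any bounded arc scores under Gaussian noise, at size $\tilde O(n^2/\sigma^2)$ (Theorem 6 and Corollary 7). No margin is assumed.
- We derive separability and risk bounds that do not involve $L$ and use no exact inference (Corollary 9 and Prop. 10). They answer the question above for arc-factored parsing with bounded scores.
- We prove that every symmetric formulation with fewer than $\binom n3$ inequalities destroys separability, even for two features and constant weights (Prop. 1).

Every outer polytope needs $\Omega(n^2)$ inequalities, by its dimension. For constant $\epsilon$ or $\sigma$, our sizes are therefore optimal up to logarithmic factors.

Several ideas are borrowed. Balancing $n/s$ sampled terminals against graphs with about $ns$ edges comes from directed minimum cut algorithms (Cen et al., 2021). There the sparse graph is computed from known capacities. Here the capacities are LP variables, so the compression must be a fixed linear map, and the optimizer is free to exploit it. Our map routes arcs through a randomly labeled butterfly (cf. Valiant & Brebner, 1981), and its error bound resembles that of a count-min sketch (Cormode & Muthukrishnan, 2005). Kaibel et al. (2012) used hashing to beat symmetric formulations of other polytopes. Makarychev et al. (2014) proved that standard relaxations of cut problems are tight on stable instances. The noise model is that of smoothed analysis (Spielman & Teng, 2004).

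Sec. 2 sets up the problem and treats symmetric formulations. Sec. 3 constructs and analyzes the polytope. Sec. 4 applies it to learning, and Sec. 5 concludes.

## 2. Dependency Parsing and LP

Let $n\ge2$. The vertex set $V=\{0,\dots,n\}$ consists of the root $0$ and the words $1,\dots,n$. The set $A$ contains the $n^2$ arcs $(p,v)$ with parent $p\in V$ and child $v\notin\{0,p\}$. We write $A(W)$ for the arcs with both ends in $W$, $\partial U$ for the arcs with $p\notin U$ and $v\in U$, and $\mathbf z(E)\triangleq\sum_{a\in E}z_a$.

A **tree** is a 0-arborescence, identified with its indicator vector. Let $\mathcal Z$ be the convex hull of the trees, and let
$$\mathcal S\triangleq\{\mathbf z\ge\mathbf 0 : \textstyle\sum_p z_{pv}=1\text{ for every word }v\}.$$
Then $\mathcal Z$ consists of the $\mathbf z\in\mathcal S$ with $\mathbf z(\partial U)\ge1$ for every nonempty set $U$ of words (Edmonds, 1967). An **outer polytope** is a polytope $\mathcal Q$ with $\mathcal Z\subseteq\mathcal Q\subseteq\mathcal S$. Its LP description may use auxiliary variables.

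For a tree $\mathbf y$ and $\mathbf z\in\mathcal S$, the Hamming loss
$$\|\mathbf z-\mathbf y\|_1=2\,\mathbf z(A\setminus\mathbf y)\tag{1}$$
is linear in $\mathbf z$.

A model may have non-local parts. Let $\mathcal P$ be a polytope of part vectors $\boldsymbol\mu=(\mathbf z,\boldsymbol\omega)$ that projects onto $\mathcal S$ and contains the part vector $\boldsymbol\mu(\mathbf y)$ of every tree. For a sentence with feature matrix $\mathbf F$ and gold tree $\mathbf y$, define
$$g_{\mathbf w}(\mathbf z)\triangleq\max_{\boldsymbol\omega:\ \boldsymbol\mu=(\mathbf z,\boldsymbol\omega)\in\mathcal P}\mathbf w^\top\mathbf F\boldsymbol\mu,$$
$$r^{\mathcal Q}(\mathbf w)\triangleq\max_{\mathbf z\in\mathcal Q}\big(g_{\mathbf w}(\mathbf z)+\|\mathbf z-\mathbf y\|_1\big)-\mathbf w^\top\mathbf F\boldsymbol\mu(\mathbf y).$$
Put $r\triangleq r^{\mathcal Z}$. In an **arc-factored** model $\mathcal P=\mathcal S$, and $r$ is the exact hinge loss. Otherwise $r$ is the hinge loss of the relaxation with exact, cubic-size tree constraints.

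The function $g_{\mathbf w}$ is concave. All Lipschitz constants below refer to the $\ell_1$ norm. In an arc-factored model, $g_{\mathbf w}$ is $\Lambda$-Lipschitz for $\Lambda$ the largest absolute arc score. If there are also products of two arcs, linearized in the usual way, one may take for $\Lambda$ the largest total absolute score of the parts containing one arc.

Call an LP **symmetric** if the permutation group of the words acts on its variables, in the natural way on $\mathbf z$, so as to permute its equations and its inequalities. The flow formulations are symmetric. The following uses the method of Yannakakis (1991).

**Proposition 1** *Let $n\ge12$ and $q=\lfloor(n-4)/7\rfloor$. There is a labeled sentence with two binary arc features and $r((6,4))=0$ for which the following holds. If an outer polytope $\mathcal Q$ has a symmetric LP with fewer than $\binom n3$ inequalities, then for every $\mathbf w$ we have $r^{\mathcal Q}(\mathbf w)\ge4q$, and the gold tree is not the unique maximizer of $g_{\mathbf w}$ over $\mathcal Q$.*

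*Proof:* Form $q$ blocks of words $a,b,c,a',b',c',d$. Feature 1 is active on $(a,b),(b,c),(c,a)$, on their primed copies, and on $(c,d)$. Feature 2 is active on the arcs from the root to $a,a',d$ and to the leftover words. The gold tree has the chains $0,a,b,c,d$ and $0,a',b',c'$, and attaches the leftover words to the root.

Under $\mathbf w=(6,4)$, changing the parent of a word lowers the score by at least 2, except that $(c,a)$ or $(c',a')$ raises it by 2. In that case another word of the same triangle must change its parent, which lowers the score by 6. Hence $r=0$.

For each block choose signs $s_a,s_b,s_c$. Start from the chain $0,a,b,c,a',b',c'$, and exchange $x$ with $x'$ whenever $s_x=-1$. Attach all other words to the root, and call the resulting tree $\mathbf y_s$. Let $\nu$ be the product over blocks of the signed measures
$$(1+s_as_b+s_bs_c-s_cs_a)/8 .$$
It has total mass 1, and its marginal on any two signs is nonnegative.

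Lift every tree to a feasible point of the LP, equivariantly. This is done by averaging a lift of one tree in each orbit over its stabilizer. The slack of an inequality, as a function of the tree, is then invariant under a subgroup of index less than $\binom n3$. For $n\ge12$, such a subgroup contains all even permutations that fix pointwise some set $J$ of at most two words (Dixon & Mortimer, 1996, Theorem 5.2B).

If $x,x'\notin J$, we can flip $s_x$ by such a permutation: exchange $x$ with $x'$, and also exchange two leaves attached to the root that lie outside $J$. So each slack depends on at most two signs. The $\nu$-combination of the lifts is therefore feasible, and $\mathbf z\triangleq\sum_s\nu(s)\mathbf y_s\in\mathcal Q$.

In each block, $\mathbf z$ equals 1 on $(a,b),(b,c),(a',b'),(b',c'),(0,d)$ and $1/2$ on $(0,a),(c,a),(0,a'),(c',a')$. It has the same feature vector as the gold tree, and lies at distance $4q$ from it. □

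This point $\mathbf z$ lies outside $\mathcal Z$ and at distance at least $2q$ from every tree. Thus $L=\Omega(n)$ for the single-commodity formulation.

We will use the duality theorem for optimal arborescences (Edmonds, 1967; Fulkerson, 1974) in the following form. Let $\boldsymbol\pi\in\mathbb R^A$ and $\hat\pi_v\triangleq\max_p\pi_{pv}$. There are a laminar family $\mathcal U$ of sets of at least two words, and weights $\lambda_U\ge0$, such that
$$\rho_{pv}\triangleq\hat\pi_v-\pi_{pv}-\sum_{U:\,(p,v)\in\partial U}\lambda_U\ \ge 0,\qquad \max_{\mathbf z'\in\mathcal Z}\boldsymbol\pi^\top\mathbf z'=\sum_v\hat\pi_v-\sum_U\lambda_U .$$
(Laminar means that any two members are disjoint or nested.) Consequently, for all $\mathbf z\in\mathcal S$,
$$\boldsymbol\pi^\top\mathbf z-\max_{\mathbf z'\in\mathcal Z}\boldsymbol\pi^\top\mathbf z'=-\boldsymbol\rho^\top\mathbf z+\sum_U\lambda_U\big(1-\mathbf z(\partial U)\big).\tag{2}$$
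Since $\rho_{0v}\ge0$, we also have
$$\sum_{U\ni v}\lambda_U\le\hat\pi_v-\pi_{0v}\le2\|\boldsymbol\pi\|_\infty .\tag{3}$$

## 3. Sketched Outer Polytopes

The multi-commodity formulation enforces $\mathbf z(\partial U)\ge1$ by a flow between the root and each word, using $n^2$ variables per word. For sets $U$ of size about $s$, we instead sample about $n/s$ words, and send their flows through a network with about $ns$ edges.

### 3.1. Construction

The parameters are an integer $k\ge1$ and $\epsilon,\delta\in(0,1)$. Put $\kappa\triangleq96k^2/\epsilon$. For each **scale** $j=1,\dots,\lfloor\log_2n\rfloor$, let $M_j$ be the least positive integer with
$$q_j\triangleq(M_j+1)2^{-M_j}\le\frac1{\kappa n2^j}.\tag{4}$$
Let $M\triangleq\max_jM_j$ and $R\triangleq\lceil8(M+1)\epsilon^{-1}\log_2(3n^2/\delta)\rceil$.

At each scale $j$ we draw $R$ networks. All random choices are uniform and independent. A network is built as follows.

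1. Give every vertex $v$ two labels $\alpha(v),\beta(v)\in\{0,1\}^{M_j}$. Sample $2\lceil n/2^j\rceil$ words as **terminals**.
2. The nodes are the vertices in $V$ and the **cells**. For $t=0,\dots,M_j$, a cell of layer $t$ is a pair of bit strings of lengths $M_j-t$ and $t$.
3. A cell of layer $t<M_j$ has edges to the two cells obtained by deleting the last bit of its first string and appending a bit to its second. Each word $v$ has an edge to the cell $(\alpha(v),\emptyset)$. Each vertex $p$ has an edge from the cell $(\emptyset,\beta(p))$.

The **route** of an arc $(p,v)$ is the path from $v$ to $p$ whose cell in layer $t$ consists of the first $M_j-t$ bits of $\alpha(v)$ and the first $t$ bits of $\beta(p)$. Given $\mathbf z$, the capacity of an edge is the sum of $z_a$ over the arcs $a$ whose routes use it.

The **sketched polytope** $\bar{\mathcal Z}$ is the set of $\mathbf z\in\mathcal S$ that satisfy two conditions:

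- In every network, each terminal separately can send one unit of flow to the root within these capacities.
- In the original graph, the root can send one unit to all words simultaneously within the capacities $nz_a$.

The second condition is the single-commodity formulation.

**Proposition 2** *For every outcome, $\bar{\mathcal Z}$ is an outer polytope whose integer points are the trees. It has an LP with*
$$O\big(n^2k^2\epsilon^{-2}\log^4(nk/\epsilon)\log(n/\delta)\big)$$
*variables, constraints and nonzero coefficients.*

*Proof:* Given a tree and a terminal, concatenate the routes of the arcs on the path from the terminal to the root. This is a feasible unit flow. An integer point of $\mathcal S$ satisfies the second condition exactly when it is a tree. This proves the first claim.

Minimality in (4) gives $2^{M_j}<2M\kappa n2^j$ and $M=O(\log(nk/\epsilon))$. A network of scale $j$ thus has $O(M^2\kappa n2^j)$ edges. Introduce one capacity variable per edge, shared by its $O(n/2^j)$ terminals. Defining the capacities and the flows takes $O(M^2\kappa n^2)$ coefficients. There are at most $R\log_2n$ networks. □

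We write $\tilde O$ to hide such logarithmic factors. Objectives and data are always independent of the random choices in $\bar{\mathcal Z}$.

### 3.2. Approximation Bounds

Flow can leave one route for another wherever they share a cell. Say that $(p,v)$ and $(p',v')$ **cross** at layer $t$ if $p\ne p'$, $v\ne v'$, and their routes share the cell of that layer. For arcs with distinct parents and distinct children this has probability $2^{-M_j}$, even conditionally on $\alpha(v)$ and $\beta(p)$. So the expected number of layers at which two arcs cross is at most $q_j$.

Fix a set $E\subseteq A$, on which we want no error. In a given network, call an arc **clean** if it crosses no arc of $E$. Call the network **good for $U$** if $U$ contains one of its terminals and all arcs of $E\cap A(U)$ are clean. Let $\chi(a,U)$ be the number of layers at which $a$ crosses some arc of $A(U)$.

**Lemma 3** *If a network is good for a set $U$ of words, then every $\mathbf z\in\bar{\mathcal Z}$ satisfies*
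$$1-\mathbf z(\partial U)\le\sum_{a\notin E}z_a\Big(\mathbb I\big(a\in A(U),\ a\text{ not clean}\big)+\chi(a,U)\Big).\tag{5}$$

*Proof:* Let $X$ consist of $U$ and all cells on the routes of clean arcs of $A(U)$. It contains a terminal and not the root, so the edges leaving $X$ have total capacity at least 1. That capacity is $\sum_az_aN_a$, where $N_a$ counts the departures from $X$ along the route of $a$.

Consider a departure on the route of $a=(p,v)$. It starts either at $v$ or at a cell shared with a clean arc $a'\in A(U)$. Two routes with the same parent agree from any shared cell onward. So $a'$ cannot have parent $p$, since the next node would then lie in $X$. Two cases remain.

- The departure starts at $v$, or $a'$ has child $v$. Two routes with the same child agree up to any shared cell. So $v\in U$, and this is the first departure on the route of $a$.
- The arcs $a$ and $a'$ cross at this layer.

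The first case occurs at most once. It requires that $a\in\partial U$, or that $a\in A(U)$ and $a$ is not clean. The second case occurs at most $\chi(a,U)$ times.

If $a\in E$, the second case is impossible because $a'$ is clean. As the network is good, $N_a\le\mathbb I(a\in\partial U)$ for such arcs. Summing over all arcs gives (5). □

Call $E$ **$k$-sparse** if $|E\cap A(W)|\le k|W|$ for every $W\subseteq V$. Then $|E|\le2kn$. Every tree is 1-sparse.

**Lemma 4** *Fix a $k$-sparse set $E$, a laminar family $\mathcal U$ of sets of at least two words, and weights $\lambda_U\ge0$ with $\sum_{U\ni v}\lambda_U\le D$ for every word $v$. With probability at least $1-\delta$, all $\mathbf z\in\bar{\mathcal Z}$ satisfy*
$$\sum_U\lambda_U\big(1-\mathbf z(\partial U)\big)\le\epsilon D\,\mathbf z(A\setminus E).$$

*Proof:* We may assume $D>0$. Assign $U$ to the scale $j$ with $2^j\le|U|<2^{j+1}$.

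A network of this scale has no terminal in $U$ with probability at most $e^{-2}$. It has an unclean arc in $E\cap A(U)$ with probability at most
$$k2^{j+1}\cdot2kn\cdot q_j\le4k^2/\kappa\le1/24 .$$
So it is good with probability at least $1/2$. By Hoeffding's inequality and $|\mathcal U|\le n$, every $U$ has at least $R/4$ good networks at its scale, except with probability $ne^{-R/8}$.

On this event, average (5) over the good networks, and then add the nonnegative terms of the other networks. We obtain
$$\sum_U\lambda_U\big(1-\mathbf z(\partial U)\big)\le\frac4R\sum_{a\notin E}z_a(Y_a+Y'_a),\tag{6}$$
where
$$Y_a\triangleq\sum\lambda_U\,\mathbb I\big(a\in A(U),\ a\text{ not clean}\big),\qquad Y'_a\triangleq\sum\lambda_U\,\chi(a,U).$$
Both sums run over all pairs of a network and a set $U\in\mathcal U$ of the same scale. Neither depends on $\mathbf z$.

Fix $a=(p,v)$. The contributions of the networks to $Y_a$ are independent. Each lies in $[0,D]$, since only sets containing $v$ contribute. Moreover,
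$$\mathbb EY_a\le RD\cdot2kn\max_jq_j\le RDk/\kappa\le\epsilon RD/48 .$$

For $Y'_a$, condition on $\alpha(v)$ and $\beta(p)$ in every network. A set of scale $j$ cannot contain two disjoint sets of scale $j$. The sets of one scale therefore form chains with disjoint supports, each of total weight at most $D$.

The contribution of one chain in one network depends only on the remaining labels of its own words in that network. These contributions are thus conditionally independent, and lie in $[0,(M+1)D]$. By (4) and $\sum_U\lambda_U|U|\le nD$, their total conditional mean is at most
$$R\sum_U\lambda_U|U|^2q_{j(U)}\le\frac{2R}{\kappa n}\sum_U\lambda_U|U|\le\epsilon RD/48,$$
where $j(U)$ is the scale of $U$.

By the Chernoff bound, a sum of independent variables in $[0,B]$ with mean at most $t/6$ exceeds $t$ with probability at most $2^{-t/B}$. Hence each of $Y_a$ and $Y'_a$ exceeds $\epsilon RD/8$ with probability at most
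$$2^{-\epsilon R/(8(M+1))}\le\delta/(3n^2).$$
Also $ne^{-R/8}\le\delta/3$. A union bound over the $n^2$ arcs, together with (6), finishes the proof. □

**Theorem 5** *Fix a concave $\Lambda$-Lipschitz function $g$ on $\mathcal S$ and a $k$-sparse set $E$. With probability at least $1-\delta$,*
$$g(\mathbf z)\le\max_{\mathcal Z}g+2\epsilon\Lambda\,\mathbf z(A\setminus E)\qquad\text{for all }\mathbf z\in\bar{\mathcal Z}.$$
*If $E$ is a tree $\mathbf y$, the last term equals $\epsilon\Lambda\|\mathbf z-\mathbf y\|_1$.*

*Proof:* Extend $g$ to $\mathbb R^A$ by $\mathbf x\mapsto\max_{\mathbf z\in\mathcal S}\big(g(\mathbf z)-\Lambda\|\mathbf x-\mathbf z\|_1\big)$. The extension is concave and $\Lambda$-Lipschitz.

Let $\mathbf z^*$ maximize it over $\mathcal Z$. By the optimality condition, there is a supergradient $\boldsymbol\pi$ at $\mathbf z^*$ such that $\mathbf z^*$ maximizes $\boldsymbol\pi^\top\mathbf z$ over $\mathcal Z$. Thus $\|\boldsymbol\pi\|_\infty\le\Lambda$ and
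$$g(\mathbf z)-\max_{\mathcal Z}g\le\boldsymbol\pi^\top\mathbf z-\max_{\mathbf z'\in\mathcal Z}\boldsymbol\pi^\top\mathbf z'.\tag{7}$$
Now apply (2), (3) and Lemma 4 with $D=2\Lambda$. The last claim is (1). □

### 3.3. Exactness under Noise

By (2) and Lemma 4, the sketch makes no error if the arcs with small $\rho_a$ form a sparse set. We show that noise forces this. We also allow a concave term in the valencies $d_p(\mathbf z)\triangleq\sum_vz_{pv}$.

Given $\sigma\in(0,1]$ and $\delta\in(0,1)$, set
$$\Lambda\triangleq2+\sqrt{2\ln(2n^2/\delta)},\qquad\gamma\triangleq\frac{\sigma}{3(2+\sqrt{2\ln n})},$$
$$\epsilon\triangleq\frac\gamma{2\Lambda},\qquad k\triangleq2\Big\lceil\log_2\frac{2e(n+1)(7\Lambda/\gamma)^3}\delta\Big\rceil .\tag{8}$$
With these parameters, $\bar{\mathcal Z}$ has size $\tilde O(n^2/\sigma^2)$.

**Theorem 6** *Fix any $\boldsymbol\theta\in[-1,1]^A$ and any concave 1-Lipschitz $\psi:\mathbb R^V\to\mathbb R$. Let $\boldsymbol\xi$ have independent $N(0,\sigma^2)$ entries, and draw $\bar{\mathcal Z}$ independently with the parameters (8). With probability at least $1-3\delta$, the function*
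$$g(\mathbf z)=(\boldsymbol\theta+\boldsymbol\xi)^\top\mathbf z+\psi(\mathbf d(\mathbf z))$$
*has a unique maximizer over $\bar{\mathcal Z}$, and this maximizer lies in $\mathcal Z$. For $\psi=0$, it is the best tree under the perturbed scores.*

*Proof:* Except with probability $\delta$ we have $\|\boldsymbol\xi\|_\infty\le\Lambda-2$, which we assume. As in (7), take a supergradient $\boldsymbol\pi$ that certifies a maximizer over $\mathcal Z$. It has the form $\pi_{pv}=\theta_{pv}+\xi_{pv}+b_p$ with $|b_p|\le1$, so $\|\boldsymbol\pi\|_\infty\le\Lambda$.

Take the dual solution for $\boldsymbol\pi$ from Sec. 2, and let
$$E\triangleq\{a:\rho_a\le\gamma\}.$$
We show that $E$ is $k$-sparse, except with a further probability $\delta$. The dual solution depends on the noise, so we use a union bound over its possible values, as in proofs about $\epsilon$-nets (Haussler & Welzl, 1987).

*Step 1: dual solutions have short descriptions.* Put $\lambda(p,v)\triangleq\sum_{U\supseteq\{p,v\}}\lambda_U$. Then $\theta_a+\xi_a=\tau_a-\rho_a$, where
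$$\tau_{pv}\triangleq\big(\hat\pi_v-\lambda(v,v)\big)+(-b_p)+\lambda(p,v).$$
By (3), the three terms lie in $[-\Lambda,\Lambda]$, $[-1,1]$ and $[0,2\Lambda]$.

Order $V$ so that every member of $\mathcal U$ is an interval. Let $w_1,\dots,w_s$ list a set $W\subseteq V$ in this order. For $i<l$,
$$\lambda(w_i,w_l)=\min_{i\le h<l}\lambda(w_h,w_{h+1}).$$
Here "$\le$" holds because the members are intervals. For "$\ge$", the members containing a vertex $y$ form a chain, so $\lambda(x,x')\ge\min\{\lambda(x,y),\lambda(y,x')\}$.

The restriction of $\boldsymbol\tau$ to $A(W)$ is thus determined by the ordered list and at most $3s$ numbers. Round each number up to a multiple of $\gamma/3$, which leaves at most $7\Lambda/\gamma$ possibilities for it. We obtain a table $\tilde{\boldsymbol\tau}$ with $\tau_a\le\tilde\tau_a\le\tau_a+\gamma$ on $A(W)$. The pair $(W,\tilde{\boldsymbol\tau})$ belongs to a fixed collection of size at most
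$$\big((n+1)(7\Lambda/\gamma)^3\big)^s.\tag{9}$$
Writing $t_a\triangleq\tilde\tau_a-\theta_a$, we have
$$\xi_a\le t_a\ \text{ on }A(W),\qquad\xi_a\ge t_a-2\gamma\ \text{ on }E\cap A(W).\tag{10}$$

*Step 2: a tail inequality.* Let $T(t)\triangleq P(\xi_a>t)$ and $x_0\triangleq\sqrt{2\ln n}$. For all real $t$,
$$T(t-2\gamma)\le2T(t)+1/n.\tag{11}$$
Indeed, if $t-2\gamma\ge\sigma x_0$, the left side is at most $1/n$. Otherwise $t/\sigma\le x_0+1$. The standard normal hazard rate at $x$ is at most $1+\max\{x,0\}$, so
$$\ln\frac{T(t-2\gamma)}{T(t)}\le\frac{2\gamma}\sigma(2+x_0)=\frac23<\ln2 .$$

*Step 3: the union bound.* Fix one pair $(W,\tilde{\boldsymbol\tau})$ from the collection. For $a\in A(W)$, let $H_a=0$ if $\xi_a>t_a$, let $H_a=2$ if $t_a-2\gamma\le\xi_a\le t_a$, and let $H_a=1$ otherwise. Under the unconditioned noise these variables are independent, and (11) gives
$$\mathbb EH_a=1+T(t_a-2\gamma)-2T(t_a)\le1+1/n .$$
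Since $|A(W)|\le sn$, the product $\prod_aH_a$ has mean at most $e^s$. It exceeds $2^{ks/2}$ with probability at most $(e2^{-k/2})^s$.

By (8) and (9), the probability that this happens for any pair is at most $\sum_{s\ge2}(\delta/2)^s\le\delta$. If it happens for none, then (10) shows that $E$ is $k$-sparse.

*Step 4: conclusion.* Condition on such a noise vector, and apply Lemma 4 with $D=2\Lambda$. By (2) and (7), with probability at least $1-\delta$ all $\mathbf z\in\bar{\mathcal Z}$ satisfy
$$g(\mathbf z)-\max_{\mathcal Z}g\le(-\gamma+2\epsilon\Lambda)\,\mathbf z(A\setminus E)=0 .$$
So the maximum over $\bar{\mathcal Z}$ is attained in $\mathcal Z$.

Finally, for fixed $\bar{\mathcal Z}$ this maximum is a finite convex function of $\boldsymbol\xi$, and every maximizer is a subgradient. A convex function is differentiable almost everywhere, so the maximizer is almost surely unique. □

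**Corollary 7** *Give the edges of the complete undirected graph on $V$ any fixed weights in $[-1,1]$, plus independent $N(0,\sigma^2)$ noise. Project $\bar{\mathcal Z}$, drawn with the parameters (8), by adding the variables of opposite arcs. With probability at least $1-3\delta$, the unique optimum over this projection is the maximum weight spanning tree.*

*Proof:* Give each arc the weight of its edge, and repeat the proof with $\psi=0$. Opposite arcs now share a noise variable. In Step 3, use one variable $H$ per edge, whose threshold is the least $t_a$ among the arcs of that edge.

If $E$ has more than $ks$ arcs in $A(W)$, then by (10) no factor vanishes and more than $ks/2$ factors equal 2. So the same union bound applies. The uniqueness argument is carried out in the space of edge variables. □

By averaging over the sketch, for every distribution of the unperturbed scores there is also one deterministic LP of this size with the same success probability.

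## 4. Learning with Sketched Inference

From now on there is no added noise, $k=1$, and $\bar r\triangleq r^{\bar{\mathcal Z}}$. The polytope is drawn once, before seeing any data. For simplicity, all sentences have $n$ words.

### 4.1. Algorithmic Separability

The error in Theorem 5 is proportional to the loss, so rescaling the weights absorbs it.

**Proposition 8** *Fix a labeled sentence and a vector $\mathbf w$ such that $g_{\mathbf w}$ is $\Lambda$-Lipschitz. Suppose that $\epsilon'\triangleq\epsilon(\Lambda+1)<1$. With probability at least $1-\delta$,*
$$\bar r\Big(\frac{\mathbf w}{1-\epsilon'}\Big)\le\frac{r(\mathbf w)}{1-\epsilon'} .$$

*Proof:* By (1), the function $g(\mathbf z)=g_{\mathbf w}(\mathbf z)+\|\mathbf z-\mathbf y\|_1$ is concave and $(\Lambda+1)$-Lipschitz on $\mathcal S$. Theorem 5 with $E=\mathbf y$ gives, for all $\mathbf z\in\bar{\mathcal Z}$,
$$g_{\mathbf w}(\mathbf z)+(1-\epsilon')\|\mathbf z-\mathbf y\|_1-\mathbf w^\top\mathbf F\boldsymbol\mu(\mathbf y)\le r(\mathbf w).$$
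Divide by $1-\epsilon'$ and maximize over $\mathbf z$. □

**Corollary 9** *Suppose that on each of $m$ labeled sentences, $r(\mathbf w^*)=0$ and $g_{\mathbf w^*}$ is $\Lambda$-Lipschitz. Take $\epsilon=1/(2\Lambda+2)$, so that $\bar{\mathcal Z}$ has size $\tilde O(n^2(\Lambda+1)^2)$. With probability at least $1-m\delta$, the gold tree of every sentence is the unique maximizer of $g_{\mathbf w^*}$ over $\bar{\mathcal Z}$.*

*Proof:* By Prop. 8 and a union bound, $\bar r(2\mathbf w^*)=0$ on all sentences. Every $\mathbf z\in\bar{\mathcal Z}$ then scores at least $\|\mathbf z-\mathbf y\|_1/2$ below the gold tree. □

The sentence of Prop. 1 and all its relabelings have $\Lambda=6$. Symmetric LPs below cubic size fail on all of them, while a sketch of size $\tilde O(n^2)$ succeeds on each with high probability.

### 4.2. Generalization Bounds

Let the $m$ training examples be i.i.d., and suppose that $\|\mathbf F(\boldsymbol\mu-\boldsymbol\mu')\|_2\le G$ for all $\boldsymbol\mu,\boldsymbol\mu'\in\mathcal P$, almost surely. Run the online subgradient method on the losses $\bar r$. Start at $\mathbf 0$, use the step size $2B/(G\sqrt m)$, and project onto the Euclidean ball of radius $2B$. Each step solves one relaxed loss-augmented problem.

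Let $\hat{\mathbf w}$ be the average iterate, and let $\bar h_{\hat{\mathbf w}}(X)$ maximize $g_{\hat{\mathbf w}}$ over $\bar{\mathcal Z}$ on a test sentence $X$ with gold tree $Y$.

**Proposition 10** *Let $\|\mathbf w^*\|_2\le B$, and let $g_{\mathbf w^*}$ be almost surely $\Lambda$-Lipschitz. Take $\delta=1/(n\sqrt m)$ and suppose that $\epsilon'=\epsilon(\Lambda+1)\le1/2$. Then, in expectation over the sketch, the sample and the test point,*
$$\mathbb E\,\|\bar h_{\hat{\mathbf w}}(X)-Y\|_1\le(1+2\epsilon')\,\mathbb E\,r(\mathbf w^*)+\frac{3BG+2}{\sqrt m}.\tag{12}$$
*The same bound holds for exact decoding with $\hat{\mathbf w}$.*

*Proof:* Either prediction lies in $\bar{\mathcal Z}$ and scores at least as high as the gold tree. Its loss is therefore at most $\bar r(\hat{\mathbf w})$.

Let $\mathbf w'=\mathbf w^*/(1-\epsilon')$, which has norm at most $2B$. The regret of the subgradient method against $\mathbf w'$ is at most $2BG\sqrt m$ (Zinkevich, 2003). Given the sketch, the losses are convex and i.i.d., so
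$$\mathbb E\,\bar r(\hat{\mathbf w})\le\mathbb E\,\bar r(\mathbf w')+2BG/\sqrt m .$$

The vector $\mathbf w'$ does not depend on the sketch, and $\bar r(\mathbf w')\le2BG+2n$ always. Prop. 8 therefore gives
$$\mathbb E\,\bar r(\mathbf w')\le\frac{\mathbb E\,r(\mathbf w^*)}{1-\epsilon'}+\delta(2BG+2n).$$
Finally, $1/(1-\epsilon')\le1+2\epsilon'$ and $\delta(2BG+2n)\le(BG+2)/\sqrt m$. □

With relaxed inference at every step, the bound of Martins et al. (2009a) keeps an additive term of order at least $L$, for every sample size. In (12), that term is replaced by $2\epsilon'\,\mathbb E\,r(\mathbf w^*)$. On data separable with a large margin it is zero, and the risk tends to zero with an LP whose size grows only logarithmically in $m$. On other data, taking $\epsilon$ of order $1/\log m$ makes it vanish as $m$ grows, at size $n^2\,\mathrm{polylog}(nm)$.

## 5. Conclusions

We showed that the cubic cost of describing trees by linear inequalities can be avoided for bounded scores with noise or a margin. One random polytope of near-quadratic size then gives exact arc-factored inference with high probability, and nearly the risk bound of exact learning.

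The results have limits. They hold for each objective with high probability, and not for all objectives at once. The size is subcubic only when $\sigma$ or $\epsilon$ is well above $n^{-1/2}$, and the constants are too large for sentences of ordinary length. The sketch replaces the tree constraints only, so it does not remove the gap caused by non-local features. It also saves nothing on graphs already pruned to $O(n)$ arcs.

We do not know whether a random LP of subcubic size can be exact for every fixed objective, with neither noise nor margin.
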